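\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Xs}{X^{\ast}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of linear convergence of SVRG\\ for affine rank minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Han, Nie, Lu and Ng that the stochastic variance reduced gradient method with hard thresholding recovers a low-rank matrix at a linear rate. The slack in the upper restricted isometry inequality is a quadratic form that is nonnegative on low-rank matrices, and the theorem follows from the Cauchy--Schwarz inequality for this form and its complement. No co-coercivity lemma, convex analysis or subspace projection is needed. The same argument gives convergence in mean square and relaxes the condition on the isometry constant from $\delta_{3r}\le 1/71$ to $\delta_{3r}\le 1/39$.
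\end{abstract}

\section{Introduction}

Recovering a low-rank matrix from few linear measurements is a basic task in signal processing and machine learning. An unknown matrix $\Xs\in\mathbb{R}^{n_1\times n_2}$ of rank at most $r$ is observed through $y=\cA(\Xs)$, that is, $y_\ell=\langle A_\ell,\Xs\rangle$ for $\ell=1,\dots,m$. The affine rank minimization problem is
\[
\min_X\ \rank(X)\quad\text{subject to}\quad \cA(X)=y .
\]

One approach replaces the rank by the nuclear norm. Recht, Fazel and Parrilo \cite{RFP} showed that this relaxation is exact under a restricted isometry property (RIP). A second approach optimizes over low-rank factors. Zhang, Wang and Gu \cite{ZWG} analyzed a variance reduced method of this kind, started near the solution.

Greedy methods alternate a gradient step with a truncation. Examples are iterative hard thresholding \cite{BD} and its matrix version, singular value projection \cite{JMD}. Nguyen, Needell and Woolf \cite{NNW} introduced a stochastic variant, which Grotheer et al.\ \cite{GLMNQ} extended to tensors. Li et al.\ \cite{LALHZ} and Shen and Li \cite{SL} combined hard thresholding with the stochastic variance reduced gradient (SVRG) of Johnson and Zhang \cite{JZ}. Their guarantees allow large condition numbers, but they truncate at a level above the sparsity or rank of the target.

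Han, Nie, Lu and Ng \cite{HNLN} studied SVRG with truncation at the rank $r$ itself, and called the method SVRG-ARM (Algorithm~1). Their main theorem \cite[Theorem~3.1]{HNLN} gives linear convergence in expectation when $\delta_{3r}\le 1/71$. Its proof, the only earlier one that we know, follows the scheme of \cite{NNW,GLMNQ} and rests on four lemmas. The first is restricted strong convexity. The second is co-coercivity of projected gradients, derived from an auxiliary convex function and several characterizations of smoothness. The other two are a deterministic and a stochastic contraction estimate. These are then applied on two random subspaces spanned by the iterates and the solution.

The purpose of this paper is to do without that chain of lemmas. We split the identity operator into the part that a batch of measurements sees and a remainder. The RIP says precisely that the remainder is nonnegative on low-rank matrices and small on average. A gradient step rescales the seen part and leaves the remainder unchanged, and the SVRG correction is a difference of two remainders. The Cauchy--Schwarz inequality therefore bounds the whole step. The resulting Theorem~\ref{thm:main} contains the theorem of Han et al.\ with its exact constants (Corollary~\ref{cor:HNLN}).

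Two standard steps are shared with \cite{HNLN}: the opening nearest-point inequality, familiar from the analysis of hard thresholding \cite[Chapter~6]{FR}, and the final iteration of a scalar recursion. The constant $\rho$ below goes back to \cite{NNW}. The remainder is a restricted version of the classical squared defect operator $I-B^{\ast}B$ of a contraction $B$ \cite{NF}.

\begin{center}
\begin{tabular}{l}
\hline
Algorithm 1\quad SVRG-ARM \cite{HNLN}\\
\hline
{\bf Input}: $y$, $\cA$, rank $r$, step size $\eta$, inner length $n\ge1$, initial matrix $\Xt_0$\\
{\bf for} $k=0,1,2,\dots$ {\bf do}\\
\qquad $X_0=\Xt_k$\\
\qquad {\bf for} $t=0,\dots,n-1$ {\bf do}\\
\qquad\qquad draw a batch $i_t\subseteq\{1,\dots,m\}$\\
\qquad\qquad $W_t=X_t-\eta\big(\nabla f_{i_t}(X_t)-\nabla f_{i_t}(\Xt_k)+\nabla F(\Xt_k)\big)$\\
\qquad\qquad $X_{t+1}=\mathcal{H}_r(W_t)$\\
\qquad {\bf end for}\\
\qquad $\Xt_{k+1}=X_n$\\
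{\bf end for}\\
\hline
\end{tabular}
\end{center}

\section{The SVRG algorithm for affine rank minimization}

For a nonempty set $S\subseteq\{1,\dots,m\}$, let $\cA_S(X)=(\langle A_\ell,X\rangle)_{\ell\in S}$ and
\[
f_S(X)=\frac1{|S|}\sum_{\ell\in S}\big(y_\ell-\langle A_\ell,X\rangle\big)^2,
\qquad F=f_{\{1,\dots,m\}} .
\]
Since $F(\Xs)=0$, the matrix $\Xs$ solves
\begin{equation}\label{eq:problem}
\min_X\ F(X)\quad\text{subject to}\quad\rank(X)\le r .
\end{equation}
In Algorithm~1, $\mathcal{H}_r(W)$ is a matrix of rank at most $r$ nearest to $W$ in the Frobenius norm. It is computed by a truncated singular value decomposition, with ties broken by a fixed rule.

We work in the setting of the analysis in \cite{HNLN}. The batches are independent draws from a distribution on nonempty sets that is unbiased:
\begin{equation}\label{eq:unbiased}
\E\,\nabla f_{i_t}(X)=\nabla F(X)\quad\text{for every fixed }X .
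\end{equation}
For instance, $i_t$ may be a uniformly chosen subset of a given size, or a uniformly chosen block of a partition into equal blocks. The estimates concern the sequence $(\Xt_k)$, so the stopping test is omitted. The initial matrix satisfies $\rank(\Xt_0)\le r$. This condition is used in the proof in \cite{HNLN}, and Remark~\ref{rem:init} shows that it cannot be dropped. All random matrices below take finitely many values.

\section{Linear convergence analysis of SVRG-ARM}

We recall the RIP in the form used in \cite{GLMNQ,HNLN}, restate it in terms of remainders, and then prove the theorem.

\begin{definition}\label{def:rip}
The restricted isometry constant $\delta_s$ is the least number such that
\begin{equation}\label{eq:rip}
(1-\delta_s)\|X\|_F^2\le\frac1m\|\cA(X)\|_2^2,
\qquad
\frac1{|S|}\|\cA_S(X)\|_2^2\le(1+\delta_s)\|X\|_F^2
\end{equation}
for every matrix $X$ of rank at most $s$ and every batch $S$ that can be drawn.
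\end{definition}

Write $\delta=\delta_{3r}$ and $\sigma=\sqrt{2\delta/(1+\delta)}$. The part of the identity seen by $S$ and its remainder are the self-adjoint operators
\[
\cM_S=\frac{\cA_S^{\ast}\cA_S}{(1+\delta)|S|},\qquad \cR_S=\mathcal{I}-\cM_S .
\]
We drop the subscript when $S=\{1,\dots,m\}$. For random matrices $U$ and $Y$, which may depend on $i_t$, define the symmetric bilinear forms
\[
M_t(U,Y)=\E\langle U,\cM_{i_t}Y\rangle,\qquad
R_t(U,Y)=\E\langle U,\cR_{i_t}Y\rangle,\qquad
R(U,Y)=\E\langle U,\cR Y\rangle .
\]
The expectation is over all the batches. We abbreviate $R(Y,Y)$ to $R(Y)$, and likewise for $M_t$ and $R_t$.

\begin{lemma}\label{lem:slack}
Let $Y$ be a random matrix whose rank is always at most $3r$. Then
\begin{itemize}
\item[(a)] $M_t(Y)\ge0$, $R_t(Y)\ge0$ and $M_t(Y)+R_t(Y)=\E\|Y\|_F^2$;
\item[(b)] $0\le R(Y)\le\sigma^2\,\E\|Y\|_F^2$;
\item[(c)] $R_t(Y)=R(Y)$ if $Y$ is independent of $i_t$.
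\end{itemize}
\end{lemma}

\begin{proof}
The second inequality in \eqref{eq:rip} gives $0\le\langle Y,\cM_{i_t}Y\rangle\le\|Y\|_F^2$ at every outcome, and (a) follows. Since $\nabla f_S(X)=2(1+\delta)\cM_S(X-\Xs)$, condition \eqref{eq:unbiased} says that $\E\,\cR_{i_t}=\cR$. This gives (c), and shows that $\cR$, like each $\cR_{i_t}$, is nonnegative on matrices of rank at most $3r$. The upper bound in (b) is the first inequality in \eqref{eq:rip}, because $1-\frac{1-\delta}{1+\delta}=\sigma^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $\delta<1$ and that $b=2\eta(1+\delta)$ lies in $(0,2]$. Put
\[
\rho=2\sqrt{1-b(2-b)(1-\sigma^2)},\qquad
\tau=2b\sigma(1+\sigma),\qquad
\gamma=\rho^n+\tau\sum_{j=0}^{n-1}\rho^j .
\]
Then the iterates of SVRG-ARM satisfy
\[
\big(\E\|\Xt_k-\Xs\|_F^2\big)^{1/2}\le\gamma^k\,\|\Xt_0-\Xs\|_F\qquad(k\ge0),
\]
and $\gamma<1$ whenever $\rho+\tau<1$.
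\end{theorem}

\begin{proof}
Fix $k$ and let $e_t=(\E\|X_t-\Xs\|_F^2)^{1/2}$. For $0\le t<n$ put
\[
U=X_{t+1}-\Xs,\qquad D=X_t-\Xs,\qquad Z=\Xt_k-\Xs=X_0-\Xs .
\]
As $\eta\nabla f_S(X)=b\,\cM_S(X-\Xs)$, the update reads
\[
W_t-\Xs=D-b\,\cM_{i_t}D+b(\cM_{i_t}-\cM)Z
=\cR_{i_t}D+(1-b)\cM_{i_t}D+b(\cR-\cR_{i_t})Z .
\]
Expanding $\|X_{t+1}-W_t\|_F^2\le\|\Xs-W_t\|_F^2$ gives $\|U\|_F^2\le2\langle U,W_t-\Xs\rangle$. Hence
\begin{equation}\label{eq:step}
\tfrac12e_{t+1}^2\le\big[R_t(U,D)+(1-b)M_t(U,D)\big]+b\big[R(U,Z)-R_t(U,Z)\big].
\end{equation}

A linear combination of $U$ and $D$ is a combination of $X_{t+1}$, $X_t$ and $\Xs$, so its rank is at most $3r$. The same holds for $U$ and $Z$. By Lemma~\ref{lem:slack} the three forms are nonnegative on all these combinations, so the Cauchy--Schwarz inequality applies to each term of \eqref{eq:step}. Moreover, $D$ and $Z$ are independent of $i_t$, so the lemma gives $M_t(D)\ge(1-\sigma^2)e_t^2$ and $R_t(Z)\le\sigma^2e_0^2$. The first bracket is therefore at most
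\begin{align*}
\sqrt{R_t(U)R_t(D)}+|1-b|\sqrt{M_t(U)M_t(D)}
&\le\sqrt{R_t(U)+M_t(U)}\,\sqrt{R_t(D)+(1-b)^2M_t(D)}\\
&=e_{t+1}\sqrt{e_t^2-b(2-b)M_t(D)}\ \le\ \tfrac12\rho\,e_{t+1}e_t ,
\end{align*}
and the second is at most
\[
\sqrt{R(U)R(Z)}+\sqrt{R_t(U)R_t(Z)}\le(\sigma^2+\sigma)\,e_{t+1}e_0 .
\]
Thus $e_{t+1}\le\rho e_t+\tau e_0$. Iterating over $t$ gives $e_n\le\gamma e_0$, and iterating over $k$ gives the stated bound. Finally, $1-\gamma=(1-\rho-\tau)\sum_{j<n}\rho^j$.
\end{proof}

The theorem of Han et al.\ follows by comparing constants.

\begin{corollary}[{\cite[Theorem 3.1]{HNLN}}]\label{cor:HNLN}
Suppose that $\delta=\delta_{3r}\le\frac1{71}$ and
\begin{equation}\label{eq:eta}
\frac{6-6\delta-\sqrt{71\delta^2-72\delta+1}}{12-12\delta^2}<\eta<
\frac{6-6\delta+\sqrt{71\delta^2-72\delta+1}}{12-12\delta^2}.
\end{equation}
Then $\E\|\Xt_k-\Xs\|_F\le\kappa^k\|\Xt_0-\Xs\|_F$ for all $k\ge0$, where
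\[
\rho=2\sqrt{1-2(1-\delta)\big(2\eta-2\eta^2(1+\delta)\big)},\qquad
\kappa=\frac{-3\rho^{n+1}+\rho^n+2\rho}{1-\rho}<1 .
\]
\end{corollary}

\begin{proof}
Substituting for $b$ and $\sigma$ shows that this $\rho$ is the one in Theorem~\ref{thm:main}. The endpoints in \eqref{eq:eta} are the roots of the quadratic $9\rho^2-1=144(1-\delta^2)\eta^2-144(1-\delta)\eta+35$, so $\rho<\frac13$. In the identity
\[
1-\rho^2/4=\big(1-(1-b)^2\big)\big(1-\sigma^2\big)
\]
both factors then lie in $(0,1]$. Hence $|1-b|$ and $\sigma$ are at most $\rho/2<\frac16$. It follows that $0<b<2$ and $\tau\le(\frac76)^2\rho\le2\rho$. Consequently
\[
\gamma\le\rho^n+2\rho\sum_{j<n}\rho^j=\kappa=1-(1-3\rho)\sum_{j<n}\rho^j<1 .
\]
The mean error is at most the root mean square error, so Theorem~\ref{thm:main} gives the claim.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also applies outside the range of Corollary~\ref{cor:HNLN}. For $\eta=\frac1{2(1+\delta)}$ we have $b=1$ and $\rho+\tau=4\sigma+2\sigma^2$. If $\delta\le\frac1{39}$, then $\sigma^2\le\frac1{20}$ and $\rho+\tau\le\frac2{\sqrt5}+\frac1{10}<1$. For $\delta=0$ the theorem gives convergence when $\frac14<\eta<\frac34$, whereas \eqref{eq:eta} is $\frac5{12}<\eta<\frac7{12}$.
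\end{remark}

\begin{remark}\label{rem:init}
Corollary~\ref{cor:HNLN} can fail if $\rank(\Xt_0)>r$. Take $d\times d$ matrices, $r=n=1$ and $\Xs=0$, and let every batch be $\{1,\dots,m\}$. Choose the $A_\ell$ to be multiples of the matrix units and of the identity $I_d$, so that $F(X)=\|X\|_F^2+\frac1{300}(\tr X)^2$. For $d\ge3$ we get $\delta_3=\frac1{100}$, and $\eta=\frac12$ satisfies \eqref{eq:eta}. Starting from $\Xt_0=I_d$ gives $W_0=-\frac d{300}I_d$. Thus $\|\Xt_1\|_F=\frac d{300}$, which exceeds $\|\Xt_0\|_F=\sqrt d$ for large $d$.
\end{remark}

\section{Complexity analysis}

A mean square estimate controls the objective directly, so the iteration count needs no further lemmas. If $\rank(X)\le r$, then $F(X)\le(1+\delta)\|X-\Xs\|_F^2$ by Lemma~\ref{lem:slack}(b). Theorem~\ref{thm:main} gives
\[
\E\big(F(\Xt_k)-F(\Xs)\big)\le(1+\delta)\,\gamma^{2k}\,\|\Xt_0-\Xs\|_F^2 .
\]
When $\rho+\tau<1$, problem \eqref{eq:problem} is therefore solved to expected accuracy $\epsilon$ after $\mathcal{O}(\log(1/\epsilon))$ outer loops. Each outer loop uses one full gradient, at most $2n$ batch gradients and $n$ truncated singular value decompositions.

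\begin{remark}
The arXiv version of \cite{HNLN} derives its iteration count from a separate statement, Theorem~4.1 there, for $\delta_{3r}\le\frac1{20}$ and a different range of step sizes. We do not reprove it. Its proof identifies $X_{t+1}$ with $W_t$, and the stated rate can fail. For $\delta_{3r}=0$, $\eta=\frac18$ and $n=1$, it asserts that each outer loop multiplies the expected objective by at most $\frac78$. Take $3\times3$ matrices, $r=1$, full batches and $F(X)=\|X-\Xs\|_F^2$, with $\Xs=\diag(1,0,0)$ and $\Xt_0=\diag(0,\frac12,0)$. Then $W_0=\diag(\frac14,\frac38,0)$ and $\Xt_1=\diag(0,\frac38,0)$, so $F(\Xt_1)/F(\Xt_0)=\frac{73}{80}>\frac78$. This does not affect their main theorem.
\end{remark}

\section{Conclusion}

The linear convergence of SVRG-ARM follows from the nearest-point property of hard thresholding and the Cauchy--Schwarz inequality, once the update is written in terms of the slack in the RIP. The argument recovers the theorem of Han, Nie, Lu and Ng with its constants, strengthens it to convergence in mean square, and allows $\delta_{3r}\le1/39$. We do not claim that this constant is optimal. The argument uses the fact that the loss is quadratic, and does not cover the more general losses treated in \cite{NNW,LALHZ,SL}.

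\begin{thebibliography}{99}

\bibitem{BD} T. Blumensath and M. E. Davies, Iterative hard thresholding for compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 27 (2009), 265--274.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{GLMNQ} R. Grotheer, S. Li, A. Ma, D. Needell and J. Qin, Stochastic iterative hard thresholding for low-Tucker-rank tensor recovery, arXiv:1909.10132.

\bibitem{HNLN} N. Han, J. Nie, J. Lu and M. K. Ng, Stochastic variance reduced gradient for affine rank minimization problem, arXiv:2211.02802 (2022); \emph{SIAM J. Imaging Sci.} 17 (2024), 1118--1144. All numbering and comments here refer to the arXiv version.

\bibitem{JMD} P. Jain, R. Meka and I. Dhillon, Guaranteed rank minimization via singular value projection, \emph{Advances in Neural Information Processing Systems} 23, 2010.

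\bibitem{JZ} R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, \emph{Advances in Neural Information Processing Systems} 26, 2013.

\bibitem{LALHZ} X. Li, R. Arora, H. Liu, J. Haupt and T. Zhao, Nonconvex sparse learning via stochastic optimization with progressive variance reduction, arXiv:1605.02711.

\bibitem{NNW} N. Nguyen, D. Needell and T. Woolf, Linear convergence of stochastic iterative greedy algorithms with sparse constraints, \emph{IEEE Trans. Inform. Theory} 63 (2017), 6869--6895; arXiv:1407.0088.

\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, \emph{SIAM Rev.} 52 (2010), 471--501.

\bibitem{SL} J. Shen and P. Li, A tight bound of hard thresholding, arXiv:1605.01656.

\bibitem{NF} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.

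\bibitem{ZWG} X. Zhang, L. Wang and Q. Gu, Stochastic variance-reduced gradient descent for low-rank matrix recovery from linear measurements, arXiv:1701.00481.

\end{thebibliography}
\end{document}
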